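# Optimal Finite-Memory Hypothesis Testing via Time-Shared Counters

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples a streaming learner with $M$ memory states needs to distinguish two distributions $P$ and $Q$ with error probability $\delta$. Let $h(r)$ be the part of the squared Hellinger distance that comes from outcomes whose log-likelihood ratio is at least $r$ in absolute value. Up to absolute constants, the sample complexity is

$$\inf_{r>0}\ \frac{\log(1/\delta)}{h(r)}\left(1+\frac{\log(1/\delta)}{Mr}\right).$$

This holds for every pair at total variation distance at most $1/2$, once $M$ exceeds a polylogarithm of the unconstrained sample complexity. The lower bound holds for all $M$. For a coin with bias $\beta$, and for two-sample testing of bounded means, the rate is $\log(1/\delta)/\beta^2+\log^2(1/\delta)/(M\beta^3)$. Earlier work located the exponent $3$ for coins at constant error and determined the number of memory bits up to a constant factor. Our test shares a single randomly rounded counter between many scales. Our lower bound follows the Bayes risk of the memory state with a barrier of bounded curvature.

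## 1 Introduction

In finite-memory hypothesis testing, independent observations from one of two distributions arrive one at a time. The learner must identify the distribution while keeping only one of $M$ states between observations. The problem goes back to Cover [1] and Hellman and Cover [2]; see [3] for a survey. It is the simplest learning task under a memory constraint, and it is contained in model selection and in two-sample testing on streams.

Without constraints, the sample complexity is of order $\log(1/\delta)/H^2$, where $H$ is the Hellinger distance. Its counterpart under a memory constraint has remained unknown, and the available results have one of two restrictions. The classical ones fix the two distributions and let the sample size tend to infinity. The more recent ones treat a coin at a constant error level and determine $\log M$ up to a constant factor. To our knowledge, the order of the sample complexity as a function of $M$ and $\delta$ was not known even for a coin.

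We resolve the problem with a test based on a *time-shared counter*. The counter adds up observations over nested blocks of geometrically growing length and rounds its value at the end of each block. A fixed schedule decides which values of the counter may read the next observation. The leading digits of an active counter can therefore be inferred from the time and need not be stored.

Our contributions are the following.

- **Sample-efficient tests:** For every pair of distributions we construct an $M$-state test that attains the rate in the abstract. For a coin at constant error, $O(\beta^{-2}+\beta^{-3}/M)$ samples suffice whenever $M\gtrsim\log^3(2/\beta)$.
- **Minimax optimality:** We prove a matching lower bound for each individual pair, each error level and each $M$.
- **Applications:** We obtain the trade-off between samples, states and confidence for selecting the better of two predictors and for two-sample testing of means. For a fixed pair with finite Kullback–Leibler divergences, the optimal error after $n$ samples is $\exp(-\Theta(\sqrt{Mn}))$ when $\log n\lesssim M\le n$.

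Section 2 reviews earlier work and Section 3 sets up the problem. The test is in Section 4 and the lower bound is in Section 5. Sections 6 and 7 give applications and limitations. The appendix contains the proofs.

**Table 1.** Results on testing with $M$ states and time-dependent updates.

| Reference | Hypotheses | Error level | What is determined |
|---|---|---|---|
| Cover [1], Koplowitz [4] | fixed pair | $\delta\to0$ | constant $M$ suffices as $n\to\infty$ |
| Tay et al. [6] | fixed pair | $\delta\to0$ | subexponential decay for constant $M$ |
| Braverman et al. [10] | coins | constant | $\log M$, up to a constant factor |
| **This article** | every pair with $\mathrm{TV}\le1/2$ | every $\delta\le1/4$ | $n$, up to a constant factor, for $M$ at least polylogarithmic |

## 2 Related work

Hellman and Cover [2] found the smallest limiting error of a learner whose update rule does not depend on time. If the rule may depend on time, as it does here, a constant number of states gives vanishing error [1, 4]. Cover, Freedman and Hellman [5] studied the structure of optimal rules for a finite sample. The same model describes a chain of sensors that pass on $M$-ary messages. Tay, Tsitsiklis and Win [6] showed that the error of such a chain decays subexponentially. For binary messages and finite Kullback–Leibler divergences, they proved the lower bound $\Omega(\exp(-cn^d))$ for every $d>1/2$.

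In complexity theory, the learner is a read-once branching program of width $M$, and detecting a bias $\beta$ is the coin problem. Constant width requires superpolynomially many samples in $1/\beta$ [7, 8], and $O(\beta^{-2})$ samples require polynomial width [9]. The closest work to ours is by Braverman, Garg and Zamir [10]. For fixed $\epsilon>0$, they show that logarithmic width suffices with $\beta^{-3-\epsilon}$ samples and that polynomial width is necessary with $\beta^{-3+\epsilon}$ samples.

The exponent $3$ is thus due to [10], as is the idea of running a recursion without storing its stack. Their recursion takes majorities. Ours carries one unbiased sum through all levels, which avoids a loss at each level. Their lower bound also follows success probabilities through the program. The two terms of our potential are analogues of the second moment and the spread that Paterson et al. [11] used to bound the overhang of a stack of blocks. Our last amplification step is the tribes function [12].

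Trade-offs between samples and memory bits are known for testing on large alphabets [13, 14] and for detecting planted structures [15]. The difficulty there comes from a large family of alternatives. For two simple hypotheses, the sample complexity has been studied pair by pair under differential privacy [16] and under communication constraints [17]. We give such a characterization for memory.

## 3 Preliminaries

We first define the learner (Section 3.1) and then the quantity that governs its sample complexity (Section 3.2). Logarithms are natural unless a base is shown. The letter $C$ and the symbols $\lesssim$ and $\asymp$ refer to absolute constants.

### 3.1 Problem statement

Let $X_1,X_2,\dots$ be i.i.d. on an arbitrary measurable space. We test

$$H_0: X_t\sim P\qquad\text{versus}\qquad H_1: X_t\sim Q .$$

A *test with $M$ states and $n$ samples* starts in a fixed state $S_0$ and updates

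$$S_t=f_t(S_{t-1},X_t,U_t)\in\{1,\dots,M\},\qquad t=1,\dots,n,$$

where the $U_t$ are independent random seeds. Its decision is a function of $S_n$. Let $n^*(P,Q,M,\delta)$ be the least $n$ for which the two error probabilities can sum to at most $\delta$. Fixing the seeds shows that deterministic tests have the same $n^*$.

**Assumption 1.** We have $0<\mathrm{TV}(P,Q)\le1/2$ and $0<\delta\le1/4$. We write $K=\log(1/\delta)$.

Tests can be composed. If an $M_1$-state test is run on consecutive blocks of data and its outputs are read by an $M_2$-state test, the combination has $M_1M_2$ states.

### 3.2 The Hellinger profile

Let $p,q$ be densities with respect to a common measure, which we omit from integrals. Put $\ell=|\log(q/p)|\in[0,\infty]$ and

$$h(r)=\int_{\{\ell\ge r\}}(\sqrt p-\sqrt q)^2,\qquad H^2=h(0).$$

Thus $h(r)$ is the information per sample that remains when outcomes with evidence weaker than $r$ are discarded. With the convention $1/0=\infty$, define

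$$N=N(P,Q,M,\delta)=\inf_{r>0}\frac{K}{h(r)}\left(1+\frac{K}{Mr}\right).\tag{1}$$

To interpret (1), consider a log-likelihood ratio that is tracked at resolution $r$ over a range of length $K$. It takes $K/r$ values. If only $M$ of them can be served at a time, the test slows down by a factor $K/(Mr)$.

## 4 Testing via time-shared counters

The core of our test decides the sign of the mean $\mu$ of i.i.d. variables $\xi_t\in\{-1,1\}$. We define its statistic in Section 4.1, compute it with few states in Section 4.2, and state the guarantees in Section 4.3.

### 4.1 The rounded sum

*Rounding $z$ to a grid* means replacing $z$ at random by one of the two nearest grid points, so that the mean stays $z$. Fix integers $L,\gamma\ge1$. Define block lengths and margins by

$$n_j=4^jL\gamma^2,\quad b_j=8\cdot2^jL\gamma\quad(0\le j<L),\qquad n_L=4^LL^4\gamma^2,\quad b_L=8\cdot2^LL^2\gamma .\tag{2}$$

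Define grid spacings by $\gamma_0=1$ and $\gamma_j=2^j\gamma$ for $1\le j\le L$.

Split a sequence of $n_L$ signs into consecutive *$j$-blocks* of length $n_j$. These partitions are nested. The *rounded sum* starts at zero and adds the signs one by one. Whenever a $j$-block with $j<L$ ends, the sum is rounded to $\gamma_{j+1}\mathbb Z$. Simultaneous roundings are made in increasing order of $j$. The rounding that closes a $j$-block is counted as a move of the enclosing $(j+1)$-block.

### 4.2 The time-shared counter

Algorithm 1 stores a level, a value $z$ and one flag. Its sequence of calls and their windows $W$ do not depend on the data, so they are determined by the time and use no memory. In the pseudo code, $\mathrm{Check}(W)$ does nothing if $z\in W$. Otherwise it moves to an absorbing state, with output $+1$ if $z$ is above $W$ and $-1$ if $z$ is below $W$.

**Algorithm 1** (time-shared counter).

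```
level ← L;  z ← 0;  Run(L, [−b_L, b_L]);  output the sign of z

Run(0, W):
    for each of the next n_0 observations ξ:
        if level = 0:  z ← z + ξ;  Check(W)

Run(j, W), for j ≥ 1:
    repeat n_j / n_{j−1} times:
        if level = j:  flag ← 0
        for I = the left half of W, then the right half of W:
            if level = j and flag = 0 and z ∈ I:  level ← j − 1
            Run(j − 1, I + [−b_{j−1}, b_{j−1}])
            if level = j − 1:
                round z to a multiple of γ_j
                level ← j;  flag ← 1;  Check(W)
```

All operations between two observations form one transition. We count the resources as follows.

1. **Samples.** By induction, $\mathrm{Run}(j,\cdot)$ lasts $2^jn_j$ observations. The total is $2^Ln_L=8^L(L^2\gamma)^2$.
2. **Windows.** The window lengths satisfy $|W_L|=2b_L$ and $|W_j|=|W_{j+1}|/2+2b_j$. Hence $|W_j|/(2^j\gamma)=16L^2+16L(L-j)\le32L^2$.
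3. **States.** At level $j$, the value is a multiple of $\gamma_j$ in the window of the current level-$j$ call. There are at most $33L^2\gamma$ such values at level $0$ and $33L^2$ at each other level. No flag is needed at level $0$. With the two absorbing states, the total is at most

$$33L^2\gamma+66L^3+2.\tag{3}$$

**Example 1.** Suppose that a repetition begins with the counter at level $j$ and $z$ in the right half of $W$. During the call for the left half, the counter ignores the data. It then descends, processes one $(j-1)$-block, and returns with a rounded value. If $z$ starts in the left half, the counter is served first, and the flag stops it from being served twice. In both cases it processes exactly one $(j-1)$-block in the time allotted to two.

Whether an observation is used depends only on the past, so the used observations are i.i.d. Until it is absorbed, the counter holds exactly their rounded sum.

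### 4.3 Theoretical results

We begin with the guarantee for the counter.

**Theorem 1.** *Let $\beta\in(0,1]$ and $M\ge400\lceil\log_2(8/\beta)\rceil^3$. For suitable $L$ and $\gamma$, Algorithm 1 has at most $M$ states, reads at most*

$$C\left(\frac1{\beta^2}+\frac1{M\beta^3}\right)$$

*signs, and outputs the sign of $\mu$ with probability at least $0.99$ whenever $|\mu|\ge\beta$.*

For general distributions, we discard outcomes with weak evidence, reduce the rest to a counting problem, and amplify the confidence.

**Theorem 2.** *There are absolute constants $C_1,C_2$ with the following property. If Assumption 1 holds and*

$$M\ge C_1\log^3(2/H)\,\log(2K),\tag{4}$$

*then $n^*(P,Q,M,\delta)\le C_2\,N(P,Q,M,\delta)$.*

Condition (4) is polylogarithmic in the unconstrained sample complexity $K/H^2$, so the number of bits it requires is doubly logarithmic. The likelihood ratio may be unbounded, and the two distributions may have different supports.

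## 5 Minimax optimality

The counter ignores most of its observations, and the general test also discards weak evidence. The next theorem shows that no test improves on it by more than a constant factor, for any pair of distributions.

**Theorem 3.** *Under Assumption 1, for every $M\ge1$,*

$$n^*(P,Q,M,\delta)\ge\frac{N(P,Q,M,\delta)}{22500}.$$

*In particular, $n^*\asymp N$ whenever (4) holds.*

The proof considers the logarithm of the Bayes risk of the current state as a function of the prior log-odds. This curve has at most $M$ corners, and a successful test must lower it by an area of order $K^2$. We keep a barrier of bounded curvature beneath the curve. The barrier cannot enter a sharp corner, so weak evidence gathered at such a corner does not move it. As a result, each observation raises a potential of the barrier by only $O(K^2/N)$.

## 6 Applications

Our first consequence concerns three basic tasks with composite hypotheses.

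**Corollary 1.** *Let $\varepsilon\in(0,1/4]$, $\delta\le1/8$ and $M\ge C\log^3(2/\varepsilon)\log(2K)$. With $M$ states and worst-case error probability $\delta$, each of the following tasks has sample complexity*

$$\Theta\left(\frac{\log(1/\delta)}{\varepsilon^2}+\frac{\log^2(1/\delta)}{M\varepsilon^3}\right).$$

- *(a) Coin problem: find the sign of the mean $\mu$ of i.i.d. signs, given that $|\mu|\ge\varepsilon$.*
- *(b) Model selection: from the $[0,1]$-valued losses of two predictors on i.i.d. examples, choose one with excess risk less than $\varepsilon$.*
- *(c) Two-sample testing: from i.i.d. pairs $(X_t,Y_t)\in[0,1]^2$, distinguish $\mathbb EX_t=\mathbb EY_t$ from $|\mathbb EX_t-\mathbb EY_t|\ge\varepsilon$.*

Hence order $\log(1/\delta)/\varepsilon$ states are necessary and sufficient for the unconstrained rate. With fewer states, the cost of confidence is quadratic in $\log(1/\delta)$.

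The Hellinger distance alone does not determine the answer. Bernoulli distributions with means $\varepsilon^2$ and $2\varepsilon^2$ have $H\asymp\varepsilon$, like the coin. For them, (1) is of order $K/\varepsilon^2+K^2/(M\varepsilon^2)$, so the memory term is smaller by a factor $\varepsilon$.

Our second consequence concerns a fixed pair. Let $\delta^*(n,M)$ be the infimum of the sum of the two error probabilities over tests with $M$ states and $n$ samples.

**Corollary 2.** *Suppose $0<\mathrm{TV}(P,Q)\le1/2$ and $\mathcal J=\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|P)<\infty$. For all $n$ and $M$,*

$$\delta^*(n,M)\ge\min\left\{\tfrac14,\ e^{-150\sqrt{\mathcal JMn}}\right\}.$$

*There are $c',C'>0$, depending only on $H$, such that $\delta^*(n,M)\le e^{-c'\sqrt{Mn}}$ whenever $n\ge C'$ and $C'\log n\le M\le n$.*

## 7 Limitations

Our upper bound requires (4). Some growth of $M$ is necessary, since for constant $M$ a coin needs superpolynomially many samples [7, 8]. We do not know the smallest valid threshold, and the construction of [10] applies with fewer states than ours. As in [1, 10], the update rule may depend on time and the clock is not counted as memory. Theorem 3 also applies to time-invariant rules, but Theorem 2 does not. We have not optimized the constants.

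## A Appendix

Appendix A.1 proves the results of the main text. The lemmas it uses are proved in Appendix A.2, and standard inequalities are stated in Appendix A.3.

### A.1 Proofs

#### A.1.1 Proof of Theorem 1

Put

$$m=\min\{M/100,\ 4/\beta\},\qquad L=\lceil\log_2(8/(\beta m))\rceil\ge1,\qquad\gamma=\lceil m/L^2\rceil .$$

We have $m\ge4L^3$. If $m=M/100$, this follows from the hypothesis on $M$. Otherwise $L=1$ and $m\ge4$. Hence $m\le L^2\gamma\le2m$, and (3) is at most $100m\le M$. The number of samples is

$$8^L(L^2\gamma)^2\le\left(\frac{16}{\beta m}\right)^3 4m^2=\frac{2^{14}}{\beta^3m},$$

which has the claimed order. Moreover, $2^LL^2\gamma\ge8/\beta$ gives $\beta n_L\ge b_L$.

By symmetry, suppose $\mu\ge\beta$. Subtract $\mu$ from the rounded sum each time a sign is added. The result is a martingale whose steps are centered signs and rounding errors.

Within a $j$-block there are $n_j$ signs, each with range $2$. For each $i<j$ there are also $n_j/n_i$ roundings, each with conditional range at most $\gamma_{i+1}$. Since $\gamma_{i+1}^2=4n_i/L$, the squared ranges sum to at most $4n_j+4jn_j/L\le8n_j$.

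Call a $j$-block *bad* if, during the block, the martingale falls at least $b_j$ below its value at the start of the block. By Theorem 4, this has probability at most $\exp(-b_j^2/(4n_j))$. By (2), the bound equals $e^{-16L}$ for $j<L$ and $e^{-16}$ for $j=L$. There are at most $\frac43 4^LL^3$ blocks with $j<L$. Therefore

$$\Pr(\text{some block is bad})\le e^{-16}+\tfrac43\,4^LL^3e^{-16L}<0.01 .$$

Suppose no block is bad. Since $\mu>0$, the rounded sum also never falls $b_j$ below its value at the start of a $j$-block. The window of that block extends at least $b_j$ below this starting value, so the algorithm is never absorbed with output $-1$. If it is not absorbed at all, its final value exceeds $\mu n_L-b_L\ge0$. In both cases the output is $+1$. ∎

#### A.1.2 Proof of Theorem 2

Choose $r$ for which the expression in (1) is at most $2N$. If $r<H$, replace $r$ by $H$. By Lemma 1, this at most doubles the expression. We thus have $r\ge H$ and

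$$\frac K{h(r)}\left(1+\frac K{Mr}\right)\le4N .$$

Let $a_0=a_0(r)$ and $C_*$ be as in Lemma 2. The definition of $a_0$ gives $a_0r\lesssim1$. Since $r\ge H$ and $H\le1$, it also gives $a_0\lesssim\log^3(2/H)$. Put

$$M'=\frac M{6C_*},\qquad w=\min\{2K,\ M'/a_0\},\qquad a=\frac{M'}w\ge a_0 .$$

For large enough $C_1$, condition (4) gives $M'\ge1$ and $M'/a_0\ge2\log(6K)$. We may therefore apply Lemma 2 and then Lemma 3. The resulting test has error sum at most $\delta$ and at most $3C_*(1+M')\le M$ states. Up to an absolute constant, its number of samples is at most

$$\frac{K^2}{w^2}\cdot\frac w{h(r)}\left(1+\frac w{M'r}\right)=\frac{K^2}{w\,h(r)}+\frac{K^2}{M'r\,h(r)} .$$

Finally, $K^2/w=\max\{K/2,\ K^2a_0/M'\}\lesssim K+K^2/(Mr)$, so the number of samples is $O(N)$. ∎

#### A.1.3 Proof of Theorem 3

Fix a test with $M$ states, $n$ samples and error sum at most $\delta$. For $y>0$ and $\lambda\in\mathbb R$, define

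$$R_t(y)=\sum_{x=1}^M\min\{y\,P(S_t=x),\ Q(S_t=x)\},\qquad\varphi_t(\lambda)=\log R_t(e^\lambda)-\frac\lambda2 .\tag{5}$$

By Lemma 4, $R_{t+1}\ge R_t/2$, the function $\varphi_t$ is $\frac12$-Lipschitz, and $\varphi_t''\le\frac14$. Second derivatives are understood as measures throughout.

We have $\varphi_0(\lambda)=-|\lambda|/2$. Also $R_n(1)\le\delta$, since $R_n(1)$ is the smallest error sum of a decision based on $S_n$. Let $T\le n$ be the first time with $R_T(1)\le\delta$. Then $R_t(1)\ge\delta/2$ for $t\le T$. Using $\log2\le K/2$, we get

$$\varphi_t(\lambda)\ge-\frac{3K}2-\frac{|\lambda|}2\quad(t\le T),\qquad\varphi_T(\lambda)\le-K+\frac{|\lambda|}2 .\tag{6}$$

**The barrier.** Put $g_0(\lambda)=-\lambda^2/(4K)-K/4$. Then $g_0\le\varphi_0$, and $g_0+\lambda^2/4$ is strictly convex because $K>1$. For $t<T$, define

$$\tilde g_{t+1}=\min\{g_t,\varphi_{t+1}\},\qquad g_{t+1}=\operatorname{conv}\left(\tilde g_{t+1}+\frac{\lambda^2}4\right)-\frac{\lambda^2}4,$$

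where $\operatorname{conv}$ denotes the greatest convex minorant. Thus $g_t\le\min\{g_0,\varphi_t\}$ and $g_t''\ge-\frac12$.

By (6), $g_0<\varphi_{t+1}$ outside $J=[-4K,4K]$, so $g_t-\tilde g_{t+1}$ is supported in $J$. A continuous function that equals a strictly convex parabola outside a compact set agrees with its convex minorant outside a larger compact set. By induction, all $g_t$ and $\tilde g_t$ are locally Lipschitz and equal $g_0$ outside a compact set.

**The potential.** For such a function $g$, let

$$\Psi(g)=\int_{\mathbb R}\left[(g_0-g)+(g')^2-(g_0')^2\right]d\lambda .$$

Suppose $\hat g=g-d$, where $d\ge0$ is Lipschitz with compact support, and suppose $\hat g''\le\kappa$ on the open set $\{d>0\}$. Integrating by parts on each component of this set gives

$$\Psi(\hat g)-\Psi(g)=\int\left[d-2\hat g'd'-(d')^2\right]\le(1+2\kappa)\int d .\tag{7}$$

In the step from $g_t$ to $\tilde g_{t+1}$, the new function equals $\varphi_{t+1}$ wherever it has changed, so (7) applies with $\kappa=\frac14$. In the step from $\tilde g_{t+1}$ to $g_{t+1}$, the convex minorant is affine on each interval where the function has changed, so (7) applies with $\kappa=-\frac12$. Together with Lemma 5, this yields

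$$\Psi(g_{t+1})-\Psi(g_t)\le\frac32\int_J(g_t-\varphi_{t+1})_+\le4500\,\frac{K^2}N .\tag{8}$$

**The total increase.** Put $d=g_0-g_T\ge0$. Since $g_0''=-1/(2K)$, integration by parts gives

$$\Psi(g_T)=\left(1-\frac1K\right)\int d+\int(d')^2 .$$

By (6) and $g_T\le\varphi_T$,

$$\int d\ge\int_{-K}^K\left(\frac{3K}4-\frac{\lambda^2}{4K}-\frac{|\lambda|}2\right)d\lambda=\frac{5K^2}6 .$$

As $K\ge\log4$, we obtain $\Psi(g_T)\ge K^2/5$. Summing (8) and using $\Psi(g_0)=0$ gives $K^2/5\le4500\,TK^2/N$. Hence $n\ge T\ge N/22500$. ∎

#### A.1.4 Proof of Corollary 1

We start with the upper bound in (a). Let $w\ge1$ and $a\ge a_0:=400\lceil\log_2(8/\varepsilon)\rceil^3$. Run the test of Theorem 1 with $\lceil a\rceil$ states $\lceil8w\rceil$ times and take a majority. By Theorem 4, the error is at most $e^{-w}$ for every $|\mu|\ge\varepsilon$. This test has $O(aw)$ states and uses $O(w\varepsilon^{-2}(1+1/(a\varepsilon)))$ samples. These are the guarantees of Lemma 2 with $r=\varepsilon$ and with $\varepsilon^2$ in place of $h(r)$. The choice of $a$ and $w$ in Appendix A.1.2, followed by Lemma 3, proves the bound.

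For (b), apply (a) to random signs whose conditional mean is the difference of the two losses. If the risks differ by less than $\varepsilon$, either output is acceptable.

For (c), apply (a) twice in succession with parameters $\varepsilon/4$ and $\delta/2$. Use signs with conditional means $(X_t-Y_t-\varepsilon/2)/2$ in the first run and $(Y_t-X_t-\varepsilon/2)/2$ in the second. Under the null, both means are $-\varepsilon/4$. Under the alternative, one of them is at least $\varepsilon/4$. Reject if either run outputs $+1$. Storing the first output doubles the number of states.

For the lower bounds, each task contains a pair of simple hypotheses with $\mathrm{TV}\le1/4$ and $\ell\le4\varepsilon$. In (a), take signs $\xi$ with mean $\pm\varepsilon$. In (b), take the losses $(1+\xi)/2$ and $(1-\xi)/2$. In (c), let $Y_t=1/2$ and let $X_t$ be Bernoulli with mean $1/2$ or $1/2+\varepsilon$. For these pairs, $h(r)=0$ when $r>4\varepsilon$, and $h\le6\varepsilon^2$ by Lemma 1. Theorem 3 with error sum $2\delta$ gives the claim. ∎

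#### A.1.5 Proof of Corollary 2

For every $r>0$ we have $r\,h(r)\le\int\ell\,|p-q|=\mathcal J$, so $N\ge K^2/(M\mathcal J)$. If a test has error sum at most $\delta\le1/4$, Theorem 3 gives $K\le150\sqrt{\mathcal JMn}$.

Conversely, taking $r=H$ in (1) gives $N\le2K/H^2+2K^2/(MH^3)$ by Lemma 1. Let $K=c'\sqrt{Mn}$, which is at most $c'n$. For small enough $c'$ we have $C_2N\le n$. For large enough $C'$, both $K\ge\log4$ and (4) hold, so Theorem 2 applies. ∎

### A.2 Auxiliary results

Assumption 1 is in force throughout. Lemma 1 collects elementary bounds. Lemmas 2 and 3 build the general test, and Lemmas 4 and 5 control the effect of one observation in the lower bound. We write $\nu$ for the measure with density $\max\{p,q\}$. Its total mass is $1+\mathrm{TV}(P,Q)\le3/2$.

**Lemma 1.** *We have $|p-q|\le\min\{\ell,1\}\max\{p,q\}$ and*

$$\tfrac17\min\{\ell,1\}^2\max\{p,q\}\le(\sqrt p-\sqrt q)^2\le\min\{\ell^2/4,\,1\}\max\{p,q\}.$$

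*Moreover, $H\le1$ and $h(H)\ge H^2/2$. In particular, $0<N<\infty$.*

*Proof.* The pointwise bounds follow from the identities $|p-q|=(1-e^{-\ell})\max\{p,q\}$ and $(\sqrt p-\sqrt q)^2=(1-e^{-\ell/2})^2\max\{p,q\}$, the concavity of $1-e^{-\ell/2}$, and $(1-e^{-1/2})^2>1/7$. Next, $H^2\le\int|p-q|\le1$. Finally, $H^2-h(H)\le\frac{H^2}4\cdot\frac32\le H^2/2$. ∎

**Lemma 2.** *Let $r>0$ and $h(r)>0$. Put $a_0(r)=1/r$ if $r\ge10$, and $a_0(r)=400\lceil\log_2(128/r)\rceil^3$ otherwise. There is an absolute constant $C_*$ such that, for all $a\ge a_0(r)$ and $w\ge1$, some test has both error probabilities at most $e^{-w}$, has at most $C_*(1+aw)$ states, and uses at most*

$$C_*\frac w{h(r)}\left(1+\frac1{ar}\right)$$

*samples.*

*Proof.* **Case 1: $r\ge10$.** After exchanging $P$ and $Q$ if necessary, the event $E=\{q\ge e^rp\}$ carries at least half of $h(r)$. Then $v=Q(E)\ge h(r)/2$ and $P(E)\le e^{-r}v$.

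Read $k=\lceil8w/v\rceil$ samples, and decide for $Q$ if $E$ occurs at least $b=\lceil2w/r\rceil$ times. This takes $b+1\le2(1+aw)$ states, and $8w\le kv\le9w$. Since $b-1\le kv/2$, Theorem 5 bounds the error under $Q$ by $e^{-kv/8}\le e^{-w}$. The error under $P$ is at most

$$\binom kbP(E)^b\le\left(\frac{ekve^{-r}}b\right)^b\le\left(\tfrac92\,e\,r\,e^{-r}\right)^b\le e^{-rb/2}\le e^{-w}.$$

From now on let $r<10$, so that $a\ge1$. It suffices to find a test with both errors at most $1/4$, with $O(a)$ states, and with $O((1+1/(ar))/h(r))$ samples. A majority of $\lceil8w\rceil$ runs then proves the lemma, by Theorem 4.

Let $j\ge0$ be the least integer for which $4^jr\ge1/a$ or $h(4^{j+1}r)\le h(4^jr)/2$. Put $s=4^jr$. By minimality,

$$h(s)\ge2^{-j}h(r).\tag{9}$$

**Case 2: $s\ge1/a$.** Either $j=0$ or $4^j<4/(ar)$. So (9) gives $1/h(s)\le(1+4/(ar))/h(r)$, and it suffices to use $O(1/h(s))$ samples.

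Let $\bar{\mathbb E}$ denote expectation under $(P+Q)/2$. Put

$$\psi=\frac{q-p}{q+p}\,\mathbf 1\{\ell\ge s\},\qquad v=\bar{\mathbb E}\psi^2\in[h(s)/2,\,1],\qquad\kappa=\tanh(s/2)\ge\frac1{3a}.$$

Nonzero values of $\psi$ have modulus at least $\kappa$, so $\bar{\mathbb E}|\psi|\le v/\kappa$. Let $\zeta$ be $\psi-\bar{\mathbb E}\psi$ rounded to $\kappa\mathbb Z$. Its mean is $v$ under $Q$ and $-v$ under $P$. Rounding a number $y$ adds variance at most $\kappa|y|$, so $\bar{\mathbb E}\zeta^2\le3v$. The second moment of $\zeta$ is therefore at most $6v$ under either hypothesis.

Sum $k=\lceil24/v\rceil$ copies of $\zeta$. By Theorem 6, with probability at least $1-6/(kv)\ge3/4$, every partial sum differs from its mean by less than $kv$. On this event the final sum has the correct sign, and all partial sums lie in $(-50,50)$. A counter on this range has $O(a)$ states.

**Case 3: $s<1/a$.** Now $s\le1$, and the set $\{s\le\ell<4s\}$ carries at least half of $h(s)$. After exchanging $P$ and $Q$ if necessary, its part $E$ on which $q>p$ carries at least $h(s)/4$. Lemma 1 and $e^{-s}\le1-s/2$ give

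$$v=Q(E)\ge\frac{h(s)}{16s^2},\qquad P(E)\le(1-s/2)\,v .$$

Let $B$ indicate that $E$ occurs among $k=\lceil1/(2v)\rceil\le2/v$ samples. It is computed with two states. Its means $\pi_P$ and $\pi_Q$ under the two hypotheses satisfy

$$\pi_Q-\pi_P=(1-P(E))^k-(1-v)^k\ge k\,(v-P(E))\,(1-v)^{k-1}\ge s/8,$$

because $kv\ge1/2$ and $(k-1)v\le1/2$.

Draw a random sign with conditional mean $B-(\pi_P+\pi_Q)/2$. Its mean is at least $s/16$ under $Q$ and at most $-s/16$ under $P$. Since $s\ge r$, Theorem 1 applies to these signs with $\beta=s/16$ and $\lceil a\rceil$ states. As $as<1$, it reads $O(1/(as^3))$ signs. The total number of samples is $O(1/(as\,h(s)))$, and $s\,h(s)\ge r\,h(r)$ by (9). ∎

**Lemma 3.** *Let $\min\{2K,\,2\log(6K)\}\le w\le2K$. Suppose a test with $M_0$ states and $k_0$ samples has both error probabilities at most $e^{-w}$. Then a test with at most $3M_0$ states and at most $36(K/w)^2k_0$ samples has both error probabilities at most $\delta/2$. The same holds for composite hypotheses.*

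*Proof.* If $w=2K$, the given test suffices. Otherwise put $k=\lceil4K/w\rceil$, so that $k\le6K/w\le e^{w/2}$. Run the test $k^2$ times, in $k$ groups of $k$ runs. Decide for $H_1$ if all runs in some group do so. Three states record whether the current group is still unanimous, has failed, or an earlier group has succeeded.

The two errors are at most $ke^{-wk}$ and $(ke^{-w})^k$. Both are at most $e^{-wk/2}\le e^{-2K}\le\delta/2$. ∎

For the next two lemmas, fix a test and a time $t$, and recall (5). Write $p_x=P(S_t=x)$ and $q_x=Q(S_t=x)$. Sums over $x$ run over states with $p_xq_x>0$, since the others do not contribute to $R_t$. Define

$$\lambda_x=\log\frac{q_x}{p_x},\qquad\rho_x=\frac{q_x}{R_t(e^{\lambda_x})},\qquad\omega_x(\lambda)=\frac{\min\{e^\lambda p_x,q_x\}}{R_t(e^\lambda)},\qquad\theta(\lambda)=1-\frac{R_{t+1}(e^\lambda)}{R_t(e^\lambda)} .$$

**Lemma 4.** *Every $R_t$ is positive, and the following hold.*

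1. *We have $|\varphi_t'|\le\frac12$. Between the points $\lambda_x$ we have $\varphi_t''\le\frac14$, and each state $x$ contributes a downward jump of size $\rho_x$ to $\varphi_t'$ at $\lambda_x$.*
2. *We have $\sum_x\omega_x(\lambda)=1$ and $\omega_x(\lambda)\le\rho_x\le1$.*
3. *We have $\theta\le\frac12$ and*

$$\theta(\lambda)\le\sum_x\omega_x(\lambda)\int\min\{\ell,1\}\,\mathbf 1\{\ell>|\lambda-\lambda_x|\}\,d\nu .\tag{10}$$

*Proof.* We have $R_0>0$. Assume $R_t>0$; part 3 then gives $R_{t+1}>0$.

Between its corners, $R_t(y)=A+By$ with $A,B\ge0$. With $y=e^\lambda$, we have $\varphi_t'=By/(A+By)-\frac12$ and $\varphi_t''=ABy/(A+By)^2\le\frac14$. At $y=q_x/p_x$, state $x$ lowers the slope $B$ by $p_x$, which lowers $\varphi_t'$ by $\rho_x$. This proves part 1.

Part 2 holds because $R_t(y)$ is nondecreasing and $R_t(y)/y$ is nonincreasing, so $\omega_x$ is largest at $\lambda_x$.

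For part 3, the same transition is applied under both hypotheses. The minimum of two integrals is at least the integral of the minimum, so

$$R_{t+1}(y)\ge\sum_x\int\min\{y\,p_x\,p,\ q_x\,q\}.$$

Put $s=|\lambda-\lambda_x|$. The term of state $x$ equals $(1-\tau_x)\min\{yp_x,q_x\}$, where $\tau_x=\int(q-e^sp)_+$ if $\lambda\ge\lambda_x$, and $\tau_x=\int(p-e^sq)_+$ otherwise. Hence $\theta\le\sum_x\omega_x\tau_x$. In both cases $\tau_x\le\mathrm{TV}(P,Q)\le\frac12$, and the integrand is at most $|p-q|\mathbf 1\{\ell>s\}$. Lemma 1 now gives (10). ∎

**Lemma 5.** *Let $J=[-4K,4K]$. If $g\le\varphi_t$ and $g+\lambda^2/4$ is convex on $\mathbb R$, then*

$$\int_J(g-\varphi_{t+1})_+\,d\lambda\le3000\,\frac{K^2}N .$$

*Proof.* Put $D=K^2/(MN)$. Definition (1) says that

$$h(r)\le D\left(\frac1r+\frac MK\right)\qquad\text{for all }r>0,\tag{11}$$

and we must bound the integral by $3000MD$. Let $u=\varphi_t-g\ge0$. Since $\theta\le\frac12$, we have $\varphi_t-\varphi_{t+1}=-\log(1-\theta)\le2\theta_+$. Therefore

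$$(g-\varphi_{t+1})_+\le(2\theta_+-u)_+ .\tag{12}$$

Write the right side of (10) as $\theta_1+\theta_2+\theta_3$, by restricting the integral for state $x$ to $\{\ell<\rho_x/24\}$, to $\{\rho_x/24\le\ell<1\}$ and to $\{\ell\ge1\}$, respectively. Let $J_1$ be the set of points of $J$ at distance less than $1$ from some $\lambda_x$.

**Step 1: weak evidence does not reach the barrier.** Fix $\lambda$. Let $m$ be the sum of $\rho_x$ over the states with $|\lambda-\lambda_x|<\rho_x/24$. Only these states contribute to $\theta_1(\lambda)$, each by at most $\frac32\rho_x^2/24$. Thus $\theta_1(\lambda)\le m^2/16$.

By Lemma 4 and $g''\ge-\frac12$, the measure $u''$ is at most $\frac34$ times Lebesgue measure, minus point masses $\rho_x$ at the $\lambda_x$. Integrate $u''$ against the tent function of height and radius $\sigma\ge0$ centered at $\lambda$. Since $u\ge0$,

$$-2u(\lambda)\le u(\lambda+\sigma)+u(\lambda-\sigma)-2u(\lambda)\le\tfrac34\sigma^2-\sum_x\rho_x(\sigma-|\lambda-\lambda_x|)_+\le\tfrac34\sigma^2-m\left(\sigma-\frac m{24}\right).$$

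Taking $\sigma=2m/3$ gives $u(\lambda)\ge7m^2/48\ge2\theta_1(\lambda)$. By (12),

$$\int_J(g-\varphi_{t+1})_+\le2\int_J\theta_2+2\int_{J_1}\theta_3+2\int_{J\setminus J_1}\theta_+ .\tag{13}$$

**Step 2: moderate evidence.** Only states with $|\lambda_x|\le4K+1$ contribute to $\theta_2$ on $J$. By part 1 of Lemma 4, their jumps satisfy $\sum_x\rho_x\le1+(8K+2)/4\le4K$. We sum over these states, integrate in $\lambda$ first, and use Lemma 1 and (11):

$$\int_J\theta_2\le\sum_x\rho_x\int_{\{\rho_x/24\le\ell<1\}}2\ell^2\,d\nu\le14\sum_x\rho_x\,h(\rho_x/24)\le14D\sum_x\left(24+\frac{\rho_xM}K\right)\le392MD .$$

**Step 3: strong evidence near a corner.** By Lemma 1, $\theta_3\le\nu(\ell\ge1)\le7h(1)$. The set $J_1$ has length at most $\min\{2M,8K\}$. By (11),

$$\int_{J_1}\theta_3\le7D\left(1+\frac MK\right)\min\{2M,8K\}\le70MD .$$

**Step 4: points far from all corners.** If $\lambda$ is at distance at least $s\ge1$ from every $\lambda_x$, then (10) and Lemma 1 give

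$$\theta(\lambda)\le7h(s).\tag{14}$$

The set $J\setminus J_1$ consists of at most $M+1$ intervals. Cut them at the corners of $R_{t+1}$, of which there are at most $M$. On each resulting interval, both $R_t=A+By$ and $R_t-R_{t+1}$ are affine in $y=e^\lambda$. Cut again where $A-By$ changes sign and where $R_t-R_{t+1}$ changes sign. This leaves at most $3(2M+1)\le9M$ intervals.

Consider one such interval $I$, of length $S>0$, on which $\theta\ge0$. If $A\ge By$ on $I$, put $f=(R_t-R_{t+1})/A$ and $z=y$. Otherwise put $f=(R_t-R_{t+1})/(By)$ and $z=1/y$. In both cases $f$ is a nonnegative affine function of $z$ on an interval $[z_1,z_2]$ with $z_2/z_1=e^S$, and $\theta\le f\le2\theta$.

The midpoint of $I$ corresponds to $z_*=\sqrt{z_1z_2}$, which is at most $(z_1+z_2)/2$. Linear interpolation and nonnegativity give

$$f(z_1)\le2f(z_*),\qquad f(z)\le f(z_1)+f(z_2)\,z/z_2 .$$

The midpoint is at distance at least $1+S/2$ from every $\lambda_x$. By (14), $f(z_*)\le14h(S/2)$ and $f(z_2)\le14h(1)$. Integrating against $dz/z$ and applying (11),

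$$\int_I\theta\,d\lambda\le28\,S\,h(S/2)+14\,h(1)\min\{1,S\}\le D\left(70+\frac{42SM}K\right).$$

The lengths $S$ sum to at most $8K$. Hence $\int_{J\setminus J_1}\theta_+\le(630+336)MD=966MD$.

Substituting Steps 2–4 into (13) gives the bound $2(392+70+966)MD\le3000MD$. ∎

### A.3 External statements

We use three standard inequalities. The first two can be found in [18].

**Theorem 4 (maximal Azuma–Hoeffding inequality).** *Let $(Y_i)_{i=0}^k$ be a martingale with $Y_0=0$. Suppose that, given the past, its $i$-th increment lies in an interval of length at most a constant $c_i$. Then, for $x>0$,*

$$\Pr\left(\min_{i\le k}Y_i\le-x\right)\le\exp\left(-\frac{2x^2}{\sum_ic_i^2}\right).$$

**Theorem 5 (Chernoff bound).** *If $Y$ is binomial with mean $m$, then $\Pr(Y\le m/2)\le e^{-m/8}$.*

**Theorem 6 (Kolmogorov's inequality).** *If $Y_1,\dots,Y_k$ are the partial sums of independent, centered, square-integrable variables, then $\Pr(\max_{i\le k}|Y_i|\ge x)\le\operatorname{Var}(Y_k)/x^2$ for every $x>0$.*
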